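# The Limits of Public Pre-training for Private Model Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a public dataset a pre-trained model must retain if differentially private (DP) fine-tuning is to get the full benefit of that data. For norm-constrained linear regression in dimension $p$, with $m$ public and $n\ge m$ private samples, we determine the minimax excess risk as a function of the size of the pre-trained model. The answer is tight up to logarithmic factors for all $p\gtrsim\sqrt n$, and it covers arbitrary pre-training and fine-tuning algorithms.

In high dimension, and with enough private data, a pre-trained model of $rp$ bits is worth $mr$ public samples. The risk is $\tilde\Theta(1/\sqrt{mr})$, from $r\approx 1$ (a checkpoint) to $r\approx m$ (the whole dataset). Thus keeping the public data is polynomially better than any form of pre-training to a checkpoint.

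The same law holds when size is replaced by memorization. For constant $\varepsilon$, only $m=\sqrt n$ public samples are needed to recover the non-private rate up to logarithms. But once $p$ slightly exceeds $n$, a pre-trained model that achieves this must memorize $\tilde\Omega(mp)$ bits about those samples.

## 1 Introduction

The excess risk of DP stochastic gradient descent (DP-SGD) grows polynomially with the dimension, and this is unavoidable for constrained convex problems [BST14, BFTT19]. The usual remedy is to pre-train on public data, put that data away, and fine-tune privately.

Amid et al. [AGM+22] argued that putting the data away is wasteful. Their algorithm, PDA-DPMD, keeps the public loss as a mirror map. In their experiments, pre-trained DP-SGD beats plain DP-SGD, and PDA-DPMD beats both. Their theorem on linear regression, however, needs more than $p$ public samples and is compared only with training that uses no public data. This leaves open whether their central finding is fundamental. *Could a better pre-training algorithm, followed by a better fine-tuner, extract everything that the public data has to offer?* We show that it cannot, and we determine how much is lost.

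**Pre-training as Compression:** We allow pre-training to output any summary of the public data, such as a checkpoint, a gradient subspace, a preconditioner or synthetic data. We charge only for the length of the summary, or for the information that it holds about the sample.

**Earlier Theory of Public Data:** For worst-case Lipschitz convex losses, one cannot asymptotically beat the better of two baselines: using only the public data, or treating all data as private [LLHR24, UMB+24]. The same holds for regression with isotropic Gaussian features [STU25]. On the positive side, Ganesh et al. [GHN+23] construct a problem on which pre-training beats both baselines. Others obtain dimension-independent rates by projecting onto publicly estimated subspaces [ZWB21, KRRT21, UMB+24]. To our knowledge, no earlier work bounds how much of the public data has to be kept.

**Memorization:** We use the measure of Brown et al. [BBF+21] and Feldman, Kornowski and Lyu [FKL25], who show that some non-private prediction tasks force memorization. Related bounds hold in convex optimization [Liv23, ADH+24]. In those works the memorized sample is the learner's only data. Our fine-tuner has a larger sample of its own, so without privacy it would need nothing from the public data. Moreover, the required memorization can be about $m$ times the size of the final model.

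### 1.1 Problem Formulation

Let $\mathcal C$ be the unit ball of $\mathbb R^p$, and let $\mathcal L(\theta)=\frac12\mathbb E_{(x,y)\sim\tau}(y-\langle x,\theta\rangle)^2$. The class $\mathcal P$ consists of all $\tau$ with $\|x\|\le1$ and $|y|\le1$ for which $\mathcal L$ has a minimizer $\theta^*$ over $\mathbb R^p$ with $\|\theta^*\|\le\frac12$. Up to constants, this is the setting of [AGM+22] without their eigenvalue condition. With $H=\mathbb E xx^\top$ and $\|v\|_H^2=v^\top Hv$, the excess risk of $\theta$ is $\frac12\|\theta-\theta^*\|_H^2$.

The datasets $D_{\sf pub}\sim\tau^m$ and $D_{\sf priv}\sim\tau^n$ are independent. A *pipeline* is a pair of randomized algorithms
$$M=\mathsf{Pre}(D_{\sf pub}),\qquad \theta=\mathsf{Tune}(M,D_{\sf priv})\in\mathcal C,$$
which may share a data-independent random seed. We require $\mathsf{Tune}$ to be $(\varepsilon,\delta)$-DP for every fixed $M$ and seed.

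- The pipeline has *risk at most $\alpha$* if, for every $\tau\in\mathcal P$, its excess risk is at most $\alpha$ with probability at least $0.99$.
- Its *size* is the length of $M$ in bits.
- Its *memorization* is $\sup_{\tau\in\mathcal P}I(M;D_{\sf pub}\mid\text{seed})$. Since $\tau$ is fixed, knowledge of the population is not charged.

Let $\mathfrak R_{\sf size}(r)$ and $\mathfrak R_{\sf mem}(r)$ be the optimal risks with size, respectively memorization, at most $rp$ bits. Memorization never exceeds size, so $\mathfrak R_{\sf mem}\le\mathfrak R_{\sf size}$. We allow $r=\infty$, which permits $M=D_{\sf pub}$ and so covers every use of public data.

Throughout, $4\le m\le n$, $0<\varepsilon\le1$ and $0<\delta\le1/n$. We write $N=\varepsilon n$ and $\Lambda=\log(e/\delta)$. The letters $c,C$ denote small and large absolute constants that may change between uses.

### 1.2 Our Contributions

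**Optimal Risk at Every Model Size:** For $p\gtrsim\sqrt n$ and $r\gtrsim\log n$, Theorem 4.1 shows that both optimal risks equal, up to a factor $O(\Lambda^2)$,
$$\Phi(r)=\min\left\{\frac1{\sqrt m},\ \ \frac1{\sqrt n}+\frac1{N^{2/3}}+\min\left\{\frac{\sqrt p}{N},\ \Big(\frac{p}{mN^2}\Big)^{1/3},\ \frac1{\sqrt{m\min\{r,m\}}}\right\}\right\}.\tag{1}$$
The terms $1/\sqrt m$ and $\sqrt p/N$ come from the two baselines. The cube root is what a checkpoint-sized summary achieves, and the last term is the value of retaining more. For example, take $\varepsilon=1$, $m=\sqrt n$ and $p=n^{3/2}$.

| Method | Risk, up to logarithms |
|---|---|
| DP-SGD, or public data alone | $n^{-1/4}$ |
| Best pipeline with $\tilde O(p)$ bits, or even $n^{1/6}p$ bits | $n^{-1/3}$ |
| Keeping the public data | $n^{-1/2}$ |

So the ordering observed in [AGM+22] also appears at the level of minimax rates. The last row is attained by a single Bregman projection with their mirror map.

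**Necessity of Memorization:** Any risk $\alpha$ below what a checkpoint allows forces $\Omega(p/(m\alpha^2))$ bits of memorization (Theorem 5.1). The proof partially reconstructs the public feature vectors from $M$.

**Gaussian Noise Needs Larger Models:** Gaussian-noise fine-tuners such as DP-SGD satisfy zero-concentrated DP. For such fine-tuners, the high-dimensional law is $\min\{1/\sqrt m,1/r\}$ instead of $1/\sqrt{mr}$ (Theorem 5.6). Even $\sqrt m$ checkpoints are then no better than one.

**Scope:** The norm constraint is essential. If the output may have arbitrarily large norm, risk $\tilde O(n^{-1/2}+N^{-2/3})$ is possible without public data [ABG+22]. The scheme that attains $1/\sqrt{mr}$ under a size budget is not computationally efficient, although there is an efficient one for a memorization budget.

### 1.3 Organization

Section 2 collects known tools, and Section 3 describes the algorithms. Section 4 states the main theorem and proves its upper bound. Section 5 proves the lower bounds. Appendix A lists the notation.

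## 2 Background

**Differential Privacy:** Two datasets are neighbors if one is obtained from the other by replacing a record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$ for all neighbors and all events $S$. It is $\rho$-zCDP if the Rényi divergence of every order $q>1$ between these two outputs is at most $\rho q$.

- **(F1)** Adding $\mathcal N(0,2\Lambda S^2\varepsilon^{-2}I)$ to a function of $\ell_2$-sensitivity $S$ is $(\varepsilon,\delta)$-DP and $\varepsilon^2$-zCDP [DR14, BS16].
- **(F2)** For any function $f$, there is an $(\varepsilon,\delta)$-DP algorithm that returns $f(D)$ with probability $0.999$ whenever $f$ is constant on all datasets within $C\Lambda/\varepsilon$ replacements of $D$ [TS13].
- **(F3)** The outputs of a $\rho$-zCDP algorithm on any two datasets of size $n$ have KL divergence at most $\rho n^2$ [BS16].

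**Concentration:** We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for a scalar random variable $X$.

- **(F4)** Let $\hat H$ be the empirical second moment of $t\ge2$ i.i.d. vectors in the unit ball. With probability $0.999$, $H\preceq2\hat H+\frac{C\log t}{t}I$ [RCR13, Lemma 3.6].
- **(F5)** For real martingale differences $d_l$ and $q\ge2$ [Pin94, Theorem 4.1],
$$\Big\|\sum_l d_l\Big\|_q\le C\sqrt q\,\Big\|\sum_l\mathbb E_{l-1}d_l^2\Big\|_{q/2}^{1/2}+Cq\,\big\|\max_l|d_l|\big\|_q.$$
- **(F6)** A $k\times k$ matrix with independent centered $O(1)$-sub-Gaussian entries has $\mathbb E\|\cdot\|_{\rm op}^2\le Ck$, and so does its symmetric analogue. If $U\in\mathbb R^{p\times k}$ has i.i.d. entries uniform on $[-p^{-1/2},p^{-1/2}]$ and $k\le cp$, then $\frac14I\preceq U^\top U\preceq I$ with probability at least $1-2e^{-cp}$ [Ver18, Theorems 4.4.5 and 4.6.1].

**Information:**

- **(F7)** If $V$ has independent coordinates in $[-p^{-1/2},p^{-1/2}]$, then $\mathbb E\|\mathbb E[V\mid Y]-\mathbb EV\|^2\le2I(V;Y)/p$.

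This follows from Pinsker's inequality in each coordinate, together with $\sum_lI(V_l;Y)\le I(V;Y)$.

## 3 Algorithm Description

Split $D_{\sf pub}$ into halves $S_1,S_2$, and $D_{\sf priv}$ into halves $T_1,T_2$. Let $A$ and $B$ be the empirical second moments of the features in $D_{\sf pub}$ and in $T_2$. Let $\mathsf{clip}(z,L)$ be the projection of $z$ onto $[-L,L]$, and let $\mathsf{hub}_L$ be the Huber function whose derivative is $\mathsf{clip}(\cdot,L)$.

For a sample $S$ of size $t$, let $\mathsf{SGD}_\lambda(S)$ be the last iterate of
$$\theta^{(i)}=(1-\eta\lambda)\theta^{(i-1)}+\eta\,\mathsf{clip}\big(y_i-\langle x_i,\theta^{(i-1)}\rangle,2\big)x_i,\qquad\theta^{(0)}=0,\quad\eta=\frac{\Lambda}{\lambda t}.$$

Both algorithms take a parameter $\lambda$ with
$$\lambda_0:=C\Lambda^2\big(n^{-1/2}+N^{-2/3}\big)\le\lambda\le m^{-1/2}.\tag{2}$$
Both begin fine-tuning by computing a *teacher* $\tilde\theta$. This is $\mathsf{SGD}_{2\lambda}(T_1)$ plus the noise of (F1) for sensitivity $4\eta$, where $\eta$ is the step size of that run. As in [JT14, ABG+22], the teacher predicts well but may lie far outside $\mathcal C$. The public data is used to bring it back.

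For the public mirror map $\Psi$ of [AGM+22], the Bregman divergence is $B_\Psi(\theta,\tilde\theta)=\frac12\|\theta-\tilde\theta\|_A^2$. Algorithm 1 projects the teacher using a compressed version of $A$. It sends only a hash of that version, which the private data decodes. This is the random binning of Wyner and Ziv [WZ76], with a decoder made private by stability.

> **Algorithm 1 (Hashed Mirror Map).** Parameters: $\lambda,\gamma,s$. Set $\varrho=c_0\gamma\sqrt p$ for a small constant $c_0$, and $\nu=\gamma+100/\sqrt m$.
>
> 1. **Seed.** Draw a homogeneous Poisson process on the symmetric $p\times p$ matrices, with 10 expected points in each Frobenius ball of radius $\varrho$. Give each point an independent uniform $s$-bit label.
> 2. **Pre.** Choose a uniformly random point $W$ of the process with $\|W-A\|_F\le\varrho$. Let $M$ be its label, or an arbitrary label if there is no such point.
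> 3. **Tune.** Call a point $V$ with label $M$ a *candidate for $B$* if $\|V-B\|_{\rm op}\le2\nu$ and $\|V-B\|_F^2\le\varrho^2+5\nu^2$. Let $\mathsf{dec}(T_2)$ be the candidate if there is exactly one, and $\perp$ otherwise. Release it by (F2), and output $0$ if no matrix is released.
> 4. Given the released matrix $V$, let $Q$ be the positive part of $V-\gamma I$. Output a minimizer of $\|\theta-\tilde\theta\|_Q$ over $\mathcal C$.

Algorithm 2 keeps only two vectors. It fits a regularized student to the teacher. The first vector predicts the student's large residuals, and the second estimates their contribution to the gradient. What remains is small, so it can be clipped tightly. Recentering with public data before clipping is related to [NMT+23].

> **Algorithm 2 (Two-Vector Checkpoint).** Parameter: $\lambda$. Set $L=C_1\Lambda/\sqrt{\lambda m}$ for a large constant $C_1$.
>
> 1. **Pre.** Let $w=\mathsf{SGD}_\lambda(S_1)-\mathsf{SGD}_{2\lambda}(S_1)$, rounded to Euclidean accuracy $n^{-2}$. Define $g(x)=\mathsf{clip}\big(\langle x,w\rangle-\mathsf{clip}(\langle x,w\rangle,L),1\big)$.
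> 2. Let $v=\frac1{|S_2|}\sum_{x\in S_2}g(x)x$, rounded in the same way. Set $M=(w,v)$.
> 3. **Tune.** Compute
> $$\hat\theta=\arg\min_{\theta\in\mathbb R^p}\ \frac1{|T_2|}\sum_{x\in T_2}\mathsf{hub}_{4L}\big(\langle x,\tilde\theta-\theta\rangle-g(x)\big)-\langle v,\theta\rangle+\frac\lambda2\|\theta\|^2.$$
> 4. Add the noise of (F1) for sensitivity $8L/(\lambda|T_2|)$, and output the Euclidean projection onto $\mathcal C$.

**Theorem 3.1.** *Both fine-tuners are $(\varepsilon,\delta)$-DP for every $M$ and seed.*

*Proof.* Each step of $\mathsf{SGD}_{2\lambda}(T_1)$ is a gradient step with $\eta\le1$ on a convex $2$-smooth function, so it is nonexpansive. Replacing a record changes one step by at most $4\eta$. Hence the teacher is private by (F1).

Now fix the teacher. Algorithm 1 reads $T_2$ only through (F2). In Algorithm 2, the objective is $\lambda$-strongly convex and each record's loss is $4L$-Lipschitz, so $\hat\theta$ has the stated sensitivity. Since $T_1$ and $T_2$ are disjoint, the theorem follows. ∎

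## 4 Excess Population Risk for Linear Regression

**Theorem 4.1.** *If $p\ge C\sqrt n$ and $C\log n\le r\le\infty$, then with $\Phi$ as in (1),*
$$c\,\Phi(r)\le\mathfrak R_{\sf mem}(r)\le\mathfrak R_{\sf size}(r)\le C\Lambda^2\,\Phi(r).$$

To interpret the bound, take $\varepsilon=1$, $n\ge m^2$ and $p\ge n^2$. DP-SGD then has no non-trivial guarantee, and $\Phi(r)\asymp1/\sqrt{m\min\{r,m\}}$. With a checkpoint, fine-tuning gains at most logarithmic factors over the public-only risk $1/\sqrt m$. With the public data itself, the risk drops to $\tilde O(1/m)$.

We prove the upper bound here and the lower bound in Section 5. Let $\theta_\lambda=(H+\lambda I)^{-1}H\theta^*$. It satisfies $\|\theta_\lambda\|\le\frac12$ and $\|\theta_\lambda-\theta^*\|_H^2\le\lambda/16$. Condition (2) forces $n$ to be large, which we use without further comment.

We first show that SGD is accurate in every fixed direction.

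**Lemma 4.2.** *Let $S\sim\tau^t$ with $t\le n$, and let $C\Lambda^2/t\le\lambda\le1$. For every fixed $u$ with $\|u\|\le1$, with probability at least $1-n^{-5}$,*
$$|\langle u,\mathsf{SGD}_\lambda(S)-\theta_\lambda\rangle|\le C\Lambda/\sqrt{\lambda t}.$$

*Proof.* Consider first the recursion without clipping. Put $J=I-\eta(H+\lambda I)$, $e_l=y_l-\langle x_l,\theta^{(l-1)}\rangle$ and $\zeta_l=e_lx_l-\mathbb E_{l-1}[e_lx_l]$. Since $\mathbb E[yx]=H\theta^*$,
$$\theta^{(i)}=(I-J^i)\theta_\lambda+z_i,\qquad z_i=\eta\sum_{l\le i}J^{i-l}\zeta_l.$$
As $0\preceq J\preceq I$, we have $|e_l|\le\frac32+|\langle x_l,z_{l-1}\rangle|$.

Let $q=\lceil7\Lambda\rceil$ and $\phi=\max_{i\le t}\sup_{\|u\|\le1}\|\langle u,z_i\rangle\|_q$, which is finite. Fix $i$ and $u$, and let $d_l=\eta\langle J^{i-l}u,\zeta_l\rangle$. Then
$$\mathbb E_{l-1}d_l^2\le\eta^2\,\mathbb E_x\Big[\langle J^{i-l}u,x\rangle^2\big(\tfrac32+|\langle x,z_{l-1}\rangle|\big)^2\Big].$$
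Minkowski's inequality gives
$$\Big\|\sum_l\mathbb E_{l-1}d_l^2\Big\|_{q/2}\le(\tfrac32+\phi)^2\eta^2\sum_{l\ge0}\|J^lu\|_H^2\le(\tfrac32+\phi)^2\eta.$$
Also $\|\max_l|d_l|\|_q\le2t^{1/q}\eta(\frac32+\phi)$, and $t^{1/q}\le2$. By (F5),
$$\phi\le C(\sqrt{q\eta}+q\eta)(\tfrac32+\phi).$$
The hypothesis makes $q\eta$ smaller than any desired constant, so $\phi\le C\Lambda/\sqrt{\lambda t}$ and $e\phi\le\frac12$.

By Markov's inequality, each of $|\langle u,z_t\rangle|$ and $|\langle x_l,z_{l-1}\rangle|$, for $l\le t$, exceeds $e\phi$ with probability at most $n^{-7}$. If none does, clipping is never active and the two recursions agree. Finally, $\|J^t\theta_\lambda\|\le e^{-\Lambda}\le1/n$. ∎

Let $\Delta=\tilde\theta-\theta_{2\lambda}$ be the teacher's error. Its privacy noise has standard deviation $O(\Lambda^{3/2}/(\lambda N))$, and $\|\mathsf{SGD}_\lambda\|\le2/\lambda$ always. Lemma 4.2 and $\lambda\ge\lambda_0$ therefore give, for every fixed $\|u\|\le1$,
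$$\mathbb E\langle u,\Delta\rangle^2\le10^{-6}\lambda,\qquad\Pr\big[|\langle u,\Delta\rangle|>\sqrt\lambda\big]\le2n^{-5}.\tag{3}$$

Next we show that an approximate mirror map suffices for the projection.

**Lemma 4.3.** *Let $\hat H$ be the empirical second moment of $t\ge2$ public features. Let $V$ be a symmetric matrix, with $(V,\hat H)$ independent of the teacher. Except with probability $0.002$, if $\|V-\hat H\|_{\rm op}\le\gamma$, then Step 4 of Algorithm 1 has excess risk $O(\lambda+\gamma+\frac{\log t}t)$.*

*Proof.* Weyl's inequality gives $\operatorname{tr}Q\le\operatorname{tr}\hat H\le1$. By (3) and Markov's inequality, $\|\Delta\|_Q^2\le\lambda$ except with probability $10^{-6}$. Since $\theta_{2\lambda}\in\mathcal C$, the output satisfies $\|\theta-\theta_{2\lambda}\|_Q\le2\|\Delta\|_Q$.

We also have $\hat H\preceq Q+2\gamma I$, so (F4) gives $H\preceq2Q+C(\gamma+\frac{\log t}t)I$. The claim follows from $\|\theta-\theta_{2\lambda}\|\le2$ and $\|\theta_{2\lambda}-\theta^*\|_H^2\le\lambda$. ∎

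Two special cases are worth recording.

- Taking $V=A$ and $\gamma=0$ shows that one Bregman projection with the public loss has risk $O(\lambda_0+\frac{\log m}m)$.
- Take $M=V=A+\sigma G$, where $G$ is a standard Gaussian in the space of symmetric matrices and $\sigma^2=1/(mrp)$. The memorization is at most $\mathbb E\|A-H\|_F^2/(2\sigma^2)\le rp/2$ nats, and $\gamma=C/\sqrt{mr}$ suffices by (F6). This is the efficient scheme for a memorization budget.

Hashing achieves the same $\gamma$ under a size budget.

**Lemma 4.4.** *If $\gamma\ge C\Lambda/N$ and $s\ge Cp\big(1+\frac1{m\gamma^2}\big)$, then with probability at least $0.994$, Algorithm 1 releases $W$ and $\|W-A\|_{\rm op}\le\gamma$.*

*Proof.* Let $d=p(p+1)/2$. The point $W$ exists except with probability $e^{-10}$. Given that it exists, $\Gamma=W-A$ is uniform in the ball of radius $\varrho$ and independent of the data. Using (F6) for the direction of $\Gamma$,
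$$\mathbb E\|\Gamma\|_{\rm op}\le\frac{C\varrho}{\sqrt p},\qquad\mathbb E\|A-B\|_F^2\le\frac4m,\qquad\mathbb E\langle\Gamma,A-B\rangle^2\le\frac{4\varrho^2}{md}.$$
For small $c_0$, Markov's inequality shows that with probability at least $0.997$,
$$\|\Gamma\|_{\rm op}\le\gamma,\qquad\|W-B\|_{\rm op}\le\nu,\qquad\|W-B\|_F^2\le\varrho^2+2\nu^2.$$

Replacing $C\Lambda/\varepsilon$ records of $T_2$ changes $B$ to a matrix $B'$ with nuclear distance $\|B'-B\|_*\le\gamma\le\nu$. Expand the squares and use $|\langle X,Y\rangle|\le\|X\|_{\rm op}\|Y\|_*$. This gives two facts for every such $B'$:

- $W$ is a candidate for $B'$.
- Every candidate $V$ for $B'$ satisfies $\|V-B\|_F^2\le\varrho^2+10\nu^2$.

The last ball does not depend on $B'$. Its expected number of points is
$$10\,(1+10\nu^2/\varrho^2)^{d/2}\le\exp(Cp\nu^2/\gamma^2).$$
Each point other than $W$ has label $M$ with probability $2^{-s}$. So with probability $0.999$, none of those in the ball does. Then $\mathsf{dec}$ equals $W$ on all the modified datasets, and (F2) applies. ∎

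It remains to analyze the checkpoint.

**Lemma 4.5.** *Suppose that $p\ge\sqrt n$, that (2) holds, and that*
$$\lambda\ge C\Lambda^2\Big(\frac1m+\Big(\frac p{mN^2}\Big)^{1/3}\Big).$$
*Then Algorithm 2 has size $O(p\log n)$ and risk $O(\lambda)$.*

*Proof.* Before rounding, $\|w\|\le3n$ and $\|v\|\le1$. Rounding to a net therefore takes $O(p\log n)$ bits. The hypotheses give $\sqrt\lambda\le L\le1$.

Let $R=\lambda(H+\lambda I)^{-1}$. The resolvent identity gives $w^*:=\theta_\lambda-\theta_{2\lambda}=R\theta_{2\lambda}$. Hence $\|w^*\|\le\frac12$ and $\|w^*\|_H^2\le\lambda/16$. Define
$$\bar\theta=(I-R)\tilde\theta,\qquad f(x)=\langle x,\tilde\theta-\bar\theta\rangle=\langle x,w^*\rangle+\langle Rx,\Delta\rangle.$$
Then $\lambda\bar\theta=\mathbb E_x[f(x)x]$.

*The function $g$ approximates $f$.* Fix $x$. By Lemma 4.2 and (3), with probability at least $1-4n^{-5}$, both $|\langle x,w-w^*\rangle|\le L$ and $|\langle Rx,\Delta\rangle|\le L$. Since $g$ soft-thresholds at level $L$, this implies
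$$|g(x)|\le|\langle x,w^*\rangle|,\qquad|f(x)-g(x)|\le3L.\tag{4}$$
With $|g|\le1$ and (3), we also get $\mathbb Eg(x)^2\le\lambda$ and $\mathbb E(f(x)-g(x))^2\le CL^2$. These expectations are over $w$, the teacher, and a fresh $x$.

*The Huber losses stay quadratic.* Let
$$\xi=\Big(\frac1{|T_2|}\sum_{x\in T_2}(f-g)(x)\,x-\mathbb E_x[(f-g)(x)\,x]\Big)+\big(v-\mathbb E_x[g(x)x]\big).$$
The samples $T_2$ and $S_2$ are independent of $f$ and $g$, so
$$\mathbb E\|\xi\|^2\le C(L^2/n+\lambda/m)\le10^{-5}\lambda^2L^2.$$
The second inequality uses $\lambda\ge\lambda_0$ and the size of $C_1$. Thus $\|\xi\|\le\lambda L/10$ with probability $0.999$.

Put $z=(B+\lambda I)^{-1}\xi$, so that $\|z\|\le L/10$. Direct substitution shows that $\theta=\bar\theta+z$ solves
$$\lambda\theta=\frac1{|T_2|}\sum_{x\in T_2}\big(\langle x,\tilde\theta-\theta\rangle-g(x)\big)x+v.$$
By a union bound, (4) holds on all of $T_2$ except with probability $4n^{-4}$. Then every residual in this equation has magnitude below $4L$. The equation is therefore the optimality condition of Step 3, and $\hat\theta=\bar\theta+z$.

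*Risk and norm.* We have $\|z\|_{B+\lambda I}^2\le\|\xi\|^2/\lambda\le\lambda$. By (F4), $\|z\|_H^2\le2\lambda$ with probability $0.999$. By (3), $\|\Delta\|_H^2\le10^{-3}\lambda$ with probability $0.999$. Since
$$\hat\theta=\theta_{2\lambda}-w^*+(I-R)\Delta+z,$$
we obtain $\|\hat\theta-\theta^*\|_H^2=O(\lambda)$. Moreover, $\|\theta_{2\lambda}-w^*\|\le\frac12$ and $(I-R)^2\preceq H/(4\lambda)$, so $\|\hat\theta\|\le\frac23$.

The variance $\sigma^2$ of the final noise satisfies
$$p\sigma^2\le\frac{C\Lambda^3p}{\lambda^3mN^2}\le10^{-4}.$$
With probability $0.998$, the noise has norm at most $\frac13$ and squared $H$-norm at most $1/p\le\lambda$. The final projection is then inactive. The failure probabilities sum to less than $0.01$. ∎

*Proof of the upper bound in Theorem 4.1.* We use the best of four pipelines.

1. Projected SGD on the public data, rounded to $O(p\log n)$ bits, has risk $O(m^{-1/2})$.
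2. DP-SGD has risk $O(n^{-1/2}+\sqrt{p\Lambda}/N)$ [BFTT19].
3. Algorithm 1 with $\lambda=\lambda_0$ and $\gamma=C\big(\Lambda/N+1/\sqrt{m\min\{r,m\}}\big)$ needs at most $rp$ bits. By Lemmas 4.3 and 4.4, its risk is $O\big(\lambda_0+\Lambda/\sqrt{m\min\{r,m\}}\big)$.
4. Algorithm 2 has risk $O\big(\lambda_0+\Lambda^2/m+\Lambda^2(p/(mN^2))^{1/3}\big)$ by Lemma 4.5.

If the required $\lambda$ in the third or fourth pipeline exceeds $m^{-1/2}$, the first pipeline already gives the stated bound. If $1/m$ exceeds the cube root, then $\sqrt p/N$ is below the cube root, and the second pipeline replaces the fourth. ∎

## 5 Lower Bounds

**Theorem 5.1.** *Suppose a pipeline has risk at most $\alpha$, where*
$$\frac1p\le\alpha\le c\min\left\{\frac1{\sqrt m},\ \frac{\sqrt p}N,\ \Big(\frac p{mN^2}\Big)^{1/3}\right\}.$$
*Then $\alpha\ge c/m$, and the pipeline's memorization is at least $cp/(m\alpha^2)$.*

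For example, let $m=\sqrt n$ and $1\le K\le cn^{1/4}$. If $p\ge CK^3n$, then risk $K/\sqrt n$ forces $\Omega(mp/K^2)$ bits of memorization. In our hard instance, the entire public dataset has only $m(p+1)$ bits.

**The Hard Instance:** We use a mixture of Boolean clusters, as in [BBF+21, FKL25]. The labels are too weak for the public sample to reveal which combination of clusters will matter. Pre-training must therefore prepare for all of them.

Fix integers $h,b$, and let $k=hb$ satisfy $hk\ge m$. Put $\beta=1/(6\sqrt h)$. Draw the following independently.

- A matrix $U=(u_1,\dots,u_k)$ as in (F6). Set $u_0=0$.
- A vector $a\in\{0,\pm1\}^k$. Its coordinates form $h$ blocks of length $b$. Each block independently has one nonzero entry, with uniform position and sign. Set $a_0=0$.

To sample from $\tau_{U,a}$, choose a cluster $j$, equal to $0$ with probability $\frac12$ and otherwise uniform in $[k]$. Draw $x\in\{\pm p^{-1/2}\}^p$ with independent coordinates and mean $u_j$. Independently, draw $y\in\{\pm1\}$ with mean $\beta a_j$.

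Let $j_i$ be the cluster of example $i$, and let $\xi_i=x_i-u_{j_i}$. Let $Z$ consist of the clusters and labels of the public examples, and let $I_j$ be the set of public examples in cluster $j$. From now on, the seed is regarded as part of $M$. Define
$$\hat\xi_i=\mathbb E[\xi_i\mid U,Z,M],\qquad\mathsf{rec}=\sum_{i\ \rm public}\mathbb E\|\hat\xi_i\|^2\le m.$$
Consider an observer who knows the population and $Z$, and who estimates the public feature vectors. Seeing $M$ reduces this observer's total mean squared error by exactly $\mathsf{rec}$.

We first construct a test vector that correlates with $a$ but cannot be predicted from the public data.

**Lemma 5.2.** *There is a vector $w=w(a,Z)\in\mathbb R^k$ with the following properties.*

1. *$|w_j|\le2|a_j|$ for every $j$, and $\mathbb E\langle a,w\rangle\ge h/2$.*
2. *Given $Z$, the blocks of $w$ are independent and centered.*
3. *$\mathbb E[ww^\top\mid Z]$ is diagonal, with $j$th entry at most $\frac4b\mathbf 1\{|I_j|\le4m/k\}$.*

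*Proof.* For $\sigma=\pm1$, let $\ell_j(\sigma)=\prod_{i\in I_j}(1+\beta\sigma y_i)$. Let $\bar\ell_j$ be the average of these $2b$ values over the block containing $j$. Given $Z$, the blocks of $a$ are independent, and
$$\Pr[a_j=\sigma\mid Z]=\frac{\ell_j(\sigma)}{2b\,\bar\ell_j}.$$
Call $j$ *good* if $|I_j|\le4m/k$ and $\ell_j(1),\ell_j(-1),\bar\ell_j$ are all at least $\frac12$. Set $w_j=a_j/\ell_j(a_j)$ if $j$ is good and $a_j\ne0$. Otherwise set $w_j=0$.

The posterior formula gives $\mathbb E[w_j\mid Z]=0$ and $\mathbb E[w_j^2\mid Z]\le4/b$. Distinct coordinates of a block have product zero. This proves everything except the correlation bound.

Let $P_0$ be the law of $Z$ when all labels are fair signs. Under $P_0$, each $\ell_j(\sigma)$ has mean $1$ and second moment $(1+\frac{\beta^2}{2k})^m\le e^{1/72}$. So these variables and their averages have variance at most $\frac1{64}$. By the inequalities of Chebyshev and Markov,
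$$P_0[j\text{ is good}]\ge1-\tfrac3{16}-\tfrac18\ge\tfrac12.$$
Given $a_j=\sigma$, the data that determine whether $j$ is good have density $\ell_j(\sigma)$ with respect to $P_0$. Hence $\mathbb E[a_jw_j]=P_0[j\text{ is good}]/b\ge\frac1{2b}$. Summing over $j$ finishes the proof. ∎

Accuracy forces the output to correlate with $Uw$.

**Lemma 5.3.** *There is a constant $c_1>0$ such that, if a pipeline has risk at most $\alpha$ and $k\le c_1\min\{p,1/\alpha\}$, then $\mathbb E\langle\theta,Uw\rangle\ge\sqrt h/30$. Moreover, $\tau_{U,a}\in\mathcal P$ on the event $\mathcal G=\{\frac14I\preceq U^\top U\preceq I\}$.*

*Proof.* We have $\mathbb E[yx]=\frac\beta{2k}Ua$ and $H=\frac1{2k}UU^\top+\Sigma$, where $\frac1{2p}I\preceq\Sigma\preceq\frac1pI$. Up to an additive constant, $2\mathcal L(\theta)$ equals
$$F(\theta)=\frac1{2k}\|U^\top\theta-\beta a\|^2+\theta^\top\Sigma\theta.$$
On $\mathcal G$, the vector $\beta U(U^\top U)^{-1}a$ makes the first term vanish and has squared norm at most $\frac19$. Hence $F(\theta^*)\le\frac1{9p}$ and $\|\theta^*\|^2\le\frac29$. In particular, $\tau_{U,a}\in\mathcal P$.

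Let $X=\|U^\top\theta-\beta a\|$. On $\mathcal G$, if the pipeline succeeds, then $X^2\le2k(2\alpha+\frac1{9p})\le10^{-4}$. On $\mathcal G$ we always have $X\le\frac76$, and off $\mathcal G$ we have $X\le2\sqrt k$. By (F6),
$$\mathbb EX\le0.01+0.01\cdot\tfrac76+4\sqrt k\,e^{-cp}\le\tfrac1{40}.$$
Since $\|w\|\le2\sqrt h$,
$$\mathbb E\langle\theta,Uw\rangle\ge\beta\,\mathbb E\langle a,w\rangle-2\sqrt h\,\mathbb EX\ge\sqrt h\big(\tfrac1{12}-\tfrac1{20}\big)=\frac{\sqrt h}{30}.\qquad∎$$

We now bound the same correlation from above. We use the fingerprinting identity [BUV14, DSS+15], split into public and private terms as in [UMB+24, STU25]. The new step concerns the public terms. Since $M$ is chosen without knowledge of $w$, the contributions of different clusters are uncorrelated.

**Lemma 5.4.** *Every pipeline satisfies*
$$2\,\mathbb E\langle\theta,Uw\rangle\le\frac4k\sqrt{hm\,\mathsf{rec}}+\frac hk\Big(\frac{2N}{\sqrt p}+4\Big).$$

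*Proof.* Condition on $a$, on all clusters and labels, and on the algorithms' coins. Then $w$ is fixed, $U$ is still uniform, and $\theta$ is a function of the features. Suppose cluster $j\ge1$ has $n_j$ examples in total. By Laplace's rule of succession, the posterior mean of $u_j$ given the features is $\sum_{i:j_i=j}x_i/(n_j+2)$. Therefore $2\,\mathbb E\langle\theta,u_j\rangle=\sum_{i:j_i=j}\mathbb E\langle\theta,\xi_i\rangle$. With $w_0=0$, removing the conditioning gives
$$2\,\mathbb E\langle\theta,Uw\rangle=\sum_i\mathbb E\big[w_{j_i}\langle\theta,\xi_i\rangle\big].$$

*Private terms.* Condition on $U$, $a$, and all clusters and labels. Let $\theta'$ be the output when $x_i$ is replaced by $0$. It is independent of $\xi_i$, whose covariance is at most $I/p$. So $\mathbb E\langle\theta',\xi_i\rangle=0$ and $\mathbb E|\langle\theta',\xi_i\rangle|\le p^{-1/2}$.

Apply the DP inequality to the tails of the positive and negative parts of $\langle\theta,\xi_i\rangle$, which are bounded by $2$. This gives
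$$|\mathbb E\langle\theta,\xi_i\rangle|\le(e^\varepsilon-1)p^{-1/2}+4\delta.$$
Also $\mathbb E|w_{j_i}|=\mathbb E\sum_j|w_j|/(2k)\le h/k$. Summing over the $n$ private examples gives the second term of the lemma.

*Public terms.* Let $\mathcal F=(U,Z,M)$. Given $(U,Z)$, the public features and $M$ are jointly independent of $(a,D_{\sf priv})$. Since the fine-tuner sees only $M$ and $D_{\sf priv}$, the public features are independent of $(w,\theta)$ given $\mathcal F$. For the same reason, $w$ has the same law given $\mathcal F$ as given $Z$.

Put $s_j=\sum_{i\in I_j}\hat\xi_i$. The public terms then sum to
$$\mathbb E\Big\langle\theta,\sum_jw_js_j\Big\rangle\le\Big(\mathbb E\Big\|\sum_jw_js_j\Big\|^2\Big)^{1/2}.$$
By Lemma 5.2 and Cauchy–Schwarz,
$$\mathbb E\Big\|\sum_jw_js_j\Big\|^2\le\frac4b\,\mathbb E\sum_{j:\,|I_j|\le4m/k}|I_j|\sum_{i\in I_j}\|\hat\xi_i\|^2\le\frac{16hm}{k^2}\,\mathsf{rec}.\qquad∎$$

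*Proof of Theorem 5.1.* Let $k_0=\lfloor c_1/(2\alpha)\rfloor$, which is at least $\sqrt m$. Set $h=\lceil m/k_0\rceil$ and $b=\lceil k_0/h\rceil$. Then
$$k_0\le k\le2k_0,\qquad hk\ge m,\qquad h\le\min\{k,\,1+2m/k\}.$$
Lemmas 5.3 and 5.4 give
$$k\le60\sqrt{m\,\mathsf{rec}}+\frac{30N}{\sqrt p}\sqrt{1+\frac{2m}k}+60\sqrt k.$$
By hypothesis, $k$ is at least a large constant times $\sqrt m+N/\sqrt p+(mN^2/p)^{1/3}$. So the last two terms sum to at most $k/2$, and
$$\mathsf{rec}\ge\frac{k^2}{120^2\,m}\ge\max\Big\{2,\frac c{m\alpha^2}\Big\}.\tag{5}$$
Since $\mathsf{rec}\le m$, this proves $\alpha\ge c/m$.

Let $X_{\sf pub}$ denote the public features, and let $\mu$ be the memorization. For each fixed $U\in\mathcal G$,
$$I(M;X_{\sf pub}\mid Z)=I(M;X_{\sf pub}\mid Z,a)\le I(M;X_{\sf pub},Z\mid a)=I(M;D_{\sf pub}\mid a)\le\mu.$$
Given $(U,Z)$, the coordinates of $X_{\sf pub}$ are independent. By (F7) and (F6),
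$$\mathsf{rec}\le2\mu/p+m\Pr[\mathcal G^c]\le2\mu/p+1,$$
where we used $p\ge1/\alpha\ge\sqrt m/c$. Together with (5), this gives $\mu\ge p\,\mathsf{rec}/4\ge cp/(m\alpha^2)$. ∎

The remaining terms of (1) come from a standard testing argument [Sha15, ABG+22], to which we add the public samples.

**Lemma 5.5.** *If $p\ge C\sqrt n$, every pipeline has risk at least $c\min\{m^{-1/2},\,n^{-1/2}+N^{-2/3}\}$.*

*Proof.* Let $k=\lceil C_2(\sqrt m+\min\{\sqrt n,N^{2/3}\})\rceil\le p$, where $C_2$ is a large constant. Take $x$ uniform on $e_1,\dots,e_k$. Take $y\in\{\pm1\}$ with $\mathbb E[y\mid x=e_j]=a_j/(2\sqrt k)$, where $a$ is uniform in $\{\pm1\}^k$. These distributions lie in $\mathcal P$.

Flipping $a_j$ changes the law of one example by at most $k^{-2}$ in KL divergence and $k^{-3/2}$ in total variation. Replacing one private record changes the output law by at most $2\varepsilon+\delta$ in total variation. By Pinsker's inequality and a coupling of the private records, flipping $a_j$ changes the output law by at most
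$$\frac{\sqrt m}k+\min\Big\{\frac{\sqrt n}k,\frac{2N+1}{k^{3/2}}\Big\}\le\frac12.$$
So the expected fraction of indices $j\le k$ with $a_j\theta_j\le0$ is at least $\frac14$. With probability at least $\frac18$, this fraction is at least $\frac18$. The excess risk is then at least $1/(64k)$. ∎

*Proof of the lower bound in Theorem 4.1.* Consider a pipeline with risk at most $\alpha$ and memorization at most $rp$. Lemma 5.5 gives $\alpha\ge c/\sqrt n\ge1/p$. Either the upper condition on $\alpha$ in Theorem 5.1 fails, or that theorem gives $\alpha\ge c\max\{1/m,1/\sqrt{mr}\}$. In both cases, $\alpha$ is at least a constant times the inner minimum in (1). Combining this with Lemma 5.5 gives $\alpha\ge c\,\Phi(r)$. ∎

**Fine-tuning with Gaussian Noise:** The decoder in Algorithm 1 relies on (F2), which does not satisfy zCDP. Our last result shows that this is necessary. Under zCDP in high dimension, the best dependence on size comes from storing either a checkpoint or raw examples.

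**Theorem 5.6.** *Let $0<\rho\le1$, $C\log n\le r\le m$ and $p\ge C(m+\rho n^2)$. Among pipelines of size $rp$ with a $\rho$-zCDP fine-tuner, the optimal risk is at least $c\min\{m^{-1/2},r^{-1}\}$ and at most*
$$C\log^2n\cdot\min\big\{m^{-1/2},\ r^{-1}+n^{-1/2}+(\rho n^2)^{-1/3}\big\}.$$

*Proof.* For the upper bound, store $t=\Theta(r/\log n)$ public feature vectors, each to accuracy $1/n$. Let $V$ be their second moment. Apply Lemma 4.3 with $\gamma=3/n$ and $\lambda=\lambda_0$, using a teacher with $\varepsilon=\sqrt\rho$ and $\delta=1/n$. This fine-tuner is $\rho$-zCDP by (F1). Use the public-only pipeline instead when its bound is better.

For the lower bound, use the hard instance with $b=1$ and $h=k=\lceil C_3(\sqrt m+r)\rceil$, where $C_3$ is a large constant. Suppose that the risk is at most $c_1/k$. Lemma 5.3, whose proof does not use privacy, gives $\mathbb E\langle\theta,Uw\rangle\ge\sqrt k/30$.

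Given $(U,Z,M)$, draw $a^1,\dots,a^k$ independently from the law of $a$ given $Z$. For each $l$, fine-tune from $M$ on a fresh private dataset from $\tau_{U,a^l}$, obtaining $\theta^l$. Each run has the same law as the original one. Let $Y$ collect $Z$, $M$ and all pairs $(a^l,\theta^l)$.

The matrix $U$ is independent of $Z$, the vectors $a^l$ and the seed. By the chain rule and (F3),
$$I(U;Y)\le rp+k\rho n^2.$$
By (F7), the matrix $\bar U=\mathbb E[U\mid Y]$ satisfies $\mathbb E\|\bar U\|_F^2\le2(r+k\rho n^2/p)$.

Let $\Omega$ be the matrix with columns $w^l=w(a^l,Z)$. Given $Z$, its entries are independent, centered and bounded by $2$. So $\mathbb E\|\Omega\|_{\rm op}^2\le Ck$ by (F6). Therefore
$$\frac{k^{3/2}}{30}\le\sum_l\mathbb E\langle\theta^l,\bar Uw^l\rangle\le\sqrt k\,\mathbb E\|\bar U\Omega\|_F\le Ck\sqrt{r+k\rho n^2/p}.$$
This is impossible when $C_3$ and $p/(\rho n^2)$ are large enough. ∎

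## A Notation Reference

| Symbol | Meaning |
|---|---|
| $p,\ m,\ n$ | Dimension, and numbers of public and private samples |
| $N,\ \Lambda$ | $\varepsilon n$ and $\log(e/\delta)$ |
| $M,\ rp$ | Pre-trained summary, and its budget in bits |
| $H,\ A,\ B$ | Second moments of the population, of $D_{\sf pub}$, and of $T_2$ |
| $\theta_\lambda,\ \tilde\theta$ | Population ridge solution, and private teacher |
| $U,\ a$ | Cluster means and label signs of the hard instance |
| $k,\ h,\ b$ | Number of clusters, number of blocks, and block length |
| $Z$ | Clusters and labels of the public examples |
| $\mathsf{rec}$ | Variance of the public features explained by $M$ |
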